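# The Two-Armed-Bandit Problem With Finite Memory and a Finite Number of Trials

Claude

*Autonomous unpublished manuscript*

***Abstract*—An $m$-state time-invariant automaton must choose repeatedly between two experiments whose outcome distributions are known but whose labels are not. Cover and Hellman showed that the infimum of its long-run proportion of wrong choices is $1/(1+l^{m-1})$, and they left open the case of finitely many trials. We treat that case for equally likely labelings, assuming that the extreme likelihood ratios $\alpha$ and $1/\beta$ are finite, nonzero, and attained with positive probability. Here $l=\max\{\alpha,\beta\}$.**

**The answer is expressed by an explicit function $\Phi(m,N)$. For a geometric number of trials with mean $N$, the least expected number of wrong choices is asymptotic to $\Phi$ whenever $\Phi\to\infty$, uniformly in $m$. For exactly $N$ trials it is of order $1+\Phi$ for all $m$ and $N$, and it is asymptotic to $\Phi$ if $\alpha\ne\beta$, $N=o(m^2l^m)$, and $\Phi\to\infty$. If instead $m\to\infty$ and $N/(m^2l^m)\to\infty$, the Cover–Hellman proportion is asymptotically optimal if and only if $l\ge2$. For $l<2$ it can then be reduced by the factor $\sqrt{l/2}$, which is best possible when $l\ge\sqrt3$.**

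## I. Introduction

Suppose a gambler holds two coins. He knows their two biases but not which coin is the better, and between tosses he can remember only one of $m$ symbols. If he plays forever, he can test the coin he distrusts so rarely that the tests cost him almost nothing. If he has only $N$ tosses, he must finish learning in time to profit from it. How many times must he expect to toss the worse coin?

Let $\mathcal P_0\neq\mathcal P_1$ be probability measures with densities $f_0,f_1$ with respect to a common measure. Under hypothesis $H_0$, experiment $A$ has outcome distribution $\mathcal P_0$ and experiment $B$ has $\mathcal P_1$. Under $H_1$ the two are exchanged. The hypotheses are equally likely, and outcomes are conditionally independent. A *failure* is a use of the experiment governed by $\mathcal P_1$.

An automaton has states $1,\dots,m$, where $m\ge2$, and its initial state $T_0$ has a distribution $\sigma$. In state $i$ it performs $A$ with probability $\theta_i$ and $B$ otherwise. On seeing the outcome $y$ it moves to state $j$ with probability $p_{ij}(A,y)$ or $p_{ij}(B,y)$. Its state after $n$ trials is $T_n$. The design may depend on $N$, but the rules do not change with time.

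Let $R(m,N)$ be the infimum of the expected number of failures in $N$ trials. Let $R_g(m,N)$ be the same infimum when the number of trials is independent of the data and exceeds $n$ with probability $(1-1/N)^n$. This *geometric horizon* is equivalent to discounting.

Put
$$\alpha=\operatorname{ess\,sup}f_0/f_1,\qquad \beta=\operatorname{ess\,sup}f_1/f_0,\qquad l=\max\{\alpha,\beta\}.$$
We assume throughout that $\alpha$ and $\beta$ are finite and that the sets $Y_\alpha=\{f_0=\alpha f_1\}$ and $Y_\beta=\{f_1=\beta f_0\}$ have positive probability. This holds for any two distinct distributions with the same finite support. The optimal long-run proportion of successes is $r^*=l^{m-1}/(1+l^{m-1})$ [1].

Write
$$k=m-1,\qquad L=\ln l,\qquad D=|\ln(\alpha/\beta)|,\qquad W=Nl^{-k}.$$
Each added state can widen the range of log likelihood ratios held in memory by at most $2L$. If the state uses only the experiment it believes better, it adds at most $\ln\alpha\beta=2L-D$. We shall find that adding $2L-d$ has a price of $c(d)$ failures, where $c(D)=0$ and, for $0\le d<D$,
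$$
\frac1{c(d)}=\begin{cases}\displaystyle\int (e^{d}f_0/\alpha-f_1)^+, & \alpha>\beta,\\[2mm] \displaystyle\int (f_1-\beta e^{-d}f_0)^+, & \beta>\alpha.\end{cases}\tag{1}
$$
Let $\hat c$ be the greatest convex minorant of $c$ on $[0,D]$, and define
$$
\Phi(m,N)=\min_{0\le d\le D}\left\{\frac{N}{1+l^{k}e^{-kd/2}}+\frac k2\,\hat c(d)\right\}.\tag{2}
$$
At $d=0$ the first term is $N(1-r^*)$. The second term is the cost of exploration, which the long-run proportion does not register.

Theorem 5 shows that $R_g\sim\Phi$ whenever $\Phi\to\infty$, however $m$ varies with $N$. Holding $m$ fixed recovers $r^*$. The same theorem gives the order of $R$ for all $m$ and $N$, and gives $R\sim\Phi$ when $\alpha\ne\beta$, $W=o(m^2)$, and $\Phi\to\infty$. Theorem 6 concerns large memories and longer fixed horizons. There an automaton can do strictly better than $r^*$ when $l<2$. The cases in which we do not determine the leading constant of $R$ are listed in Section VII.

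## II. History of the Problem

Robbins introduced the two-armed bandit [2] and its finite-memory version [3]. Feldman [4] solved the two-hypothesis problem with unlimited memory. Hellman and Cover found the least long-run error of an $m$-state hypothesis test [5], and the same authors then found $r^*$ [1]. They observed that in the long run gathering information need not conflict with gathering successes, and they closed by noting that the finite-sample problem was unsolved.

Later finite-sample work has mostly concerned hypothesis testing, where observations are free and only a final decision is scored. See Flower and Hellman [6], Cover, Freedman, and Hellman [7], Wilson [8] for a geometric horizon, and the survey [9].

For bandits, Witten [10] examined the finite-time behavior of particular controllers, and Börgers and Morales [11] optimized a very small automaton in a discounted example. The closest work is that of Geiger, Eloy, and Wyart [12]. For two complementary coins, in a slightly different memory model, they computed the discounted performance of a chain that always plays the coin it favors, and they gave numerical evidence of its local optimality. Recent papers give long-run bounds for adversarial testing [13] and general lower bounds for finite-memory control [14]. We know of no earlier matching bounds for the problem of [1] when $m$ and $N$ vary together.

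Three ideas below are borrowed. The use of state likelihood ratios, with the bound $l^2$ on the ratio of neighboring ones, comes from [1] and [5]. So does the chain of states whose two ends are rarely left. Theorem 1 applies the classical fact that processing an observation cannot lower a Bayes risk [15].

## III. Bounds on Finite-State Machines

The letter $C$ denotes positive constants depending only on $\mathcal P_0,\mathcal P_1$, and $C_\epsilon$ may also depend on $\epsilon$. It is convenient to work with
$$
\Psi(m,N)=\min_{0\le d\le D}\{We^{kd/2}+k\hat c(d)/2\},\qquad \Phi\le\Psi\le\bigl(1+(\alpha\beta)^{-k/2}\bigr)\Phi,\tag{3}
$$
which is defined for all real $N>0$.

Suppose $D>0$, and let $p$ be $\mathcal P_1(Y_\alpha)$ if $\alpha>\beta$ and $\mathcal P_1(Y_\beta)$ otherwise. The function $c$ is continuous and decreasing on $(0,D)$, it satisfies $1/(Cd)\le c(d)\le C/d$ there, and $d\,c(d)\to1/p$ as $d\to0$ by dominated convergence. Comparison with convex functions of the form $a(1/d-1/d_0)^+$ gives
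$$
C^{-1}(1/d-1/D)\le\hat c(d)\le C/d,\qquad \lim_{d\to0}d\,\hat c(d)=1/p.\tag{4}
$$
Also, $\hat c$ is continuous and nonincreasing on $(0,D]$.

### Definitions

Fix an automaton and a horizon of either kind. Let $P^0,P^1$ be the transition matrices under $H_0,H_1$. Let $u_i,v_i$ be the expected numbers of trials performed from state $i$ under these hypotheses. The expected numbers of failures are
$$R_0=\sum u_i(1-\theta_i),\qquad R_1=\sum v_i\theta_i,\qquad R=(R_0+R_1)/2.$$
The first trial alone gives $R\ge1/2$.

The numbers $u_i$ and $v_i$ vanish together, and states for which they vanish are ignored. The *position* of state $i$ is $x_i=\ln(u_i/v_i)$. For real $z$, with $\rho=e^z$, put
$$M(z)=\frac{\sum_i\min(u_i,\rho v_i)}{\min(1,\rho)},$$
$$G(z)=M(z)-\frac{\sum_i\left[\theta_i\int\min(u_if_0,\rho v_if_1)+(1-\theta_i)\int\min(u_if_1,\rho v_if_0)\right]}{\min(1,\rho)}.$$
Thus $M$ is a scaled Bayes risk, and $G$ is its reduction by one more observation. Each state contributes a nonnegative amount to $G(z)$, and contributes nothing unless $|z-x_i|<L$. We write $u(n),v(n),M_n,G_n$ for a horizon of exactly $n$ trials.

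Exchanging $A$ with $B$ and $H_0$ with $H_1$ reverses the signs of all positions and of $z$. Appeals to symmetry refer to this exchange.

Since $\min(u_i,\rho v_i)\le(1-\theta_i)u_i+\theta_i\rho v_i$,
$$
M(z)\le R_0+e^zR_1,\qquad M(-z)\le R_1+e^zR_0\qquad(z\ge0).\tag{5}
$$
In particular $M(z)\le2Re^{|z|}$. For $z\ge0$, $M(z)$ is smaller than the expected number of trials if and only if some position exceeds $z$.

### Theorem 1

For all $z$ and $n\ge0$,
$$M_{n+1}(z)-M_n(z)\ge(1-G_n(z))^+.\tag{6}$$
For a geometric horizon with mean $N$,
$$G(z)\ge1-M(z)/N.\tag{7}$$

*Proof:* We have $u(n+1)=\sigma+u(n)P^0$ and $v(n+1)=\sigma+v(n)P^1$. The minimum of two sums is at least the sum of the termwise minima. Apply this to the initial mass and to each combination of previous state, experiment, and outcome. Summing over the next state gives $M_{n+1}\ge1+M_n-G_n$. Since $M_n$ is nondecreasing in $n$, (6) follows.

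For a geometric horizon, $u=\sigma+(1-1/N)uP^0$, and likewise for $v$. The same argument gives $M\ge1+(1-1/N)(M-G)$, which implies (7). ∎

### Definition

The expected number of *exploratory failures*, summed over the two hypotheses, is
$$J=\sum_{x_i>0}u_i(1-\theta_i)+\sum_{x_i<0}v_i\theta_i\le2R.$$

### Theorem 2

Let $0<\gamma\le1$. One can assign to each state a number $d_i\in[0,D]$ and a closed interval $I_i\subseteq[x_i-L,x_i+L]$ of length $2L-d_i$ so that
$$\gamma\sum_i c(d_i)\le J\tag{8}$$
and every $z$ with $|z|\ge L$ and $G(z)\ge\gamma$ lies in some $I_i$.

*Proof:* If $D=0$, take the full intervals. Let $D>0$. States at position zero receive $d_i=D$ and any admissible interval. By symmetry it suffices to treat $z\ge L$, where only states with $x_i>0$ contribute to $G(z)$.

Give each such state the base interval $[x_i-\ln\beta,x_i+\ln\alpha]$, which has length $2L-D$. Its use of $A$ contributes nothing to $G$ outside this interval. With $r=e^{z-x_i}$, its use of $B$ contributes $u_i(1-\theta_i)$ times
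$$\int(rf_0-f_1)^+\quad(r\le1),\qquad \int(f_1-rf_0)^+\quad(r\ge1).\tag{9}$$
This vanishes unless $1/\alpha<r<\beta$. Group the states according to the connected components of the union of their base intervals. For a component $S$, put $b_S=\sum_{i\in S}u_i(1-\theta_i)$. Let $z$ lie outside the union and satisfy $G(z)\ge\gamma$.

Suppose $\alpha>\beta$. A state contributes at $z$ only if its base interval begins to the right of $z$ at distance less than $D$. Components have length at least $\ln\alpha\beta>D$, so only the first component $S$ to the right contributes. Write its distance from $z$ as $D-d$. Each of its states has $r\le e^{d-D}/\beta=e^d/\alpha$. Hence $\gamma\le G(z)\le b_S/c(d)$.

Suppose $\beta>\alpha$. In the same way only the first component $S$ to the left contributes. If its distance is $D-d$, its states have $r\ge\alpha e^{D-d}=\beta e^{-d}$. Again $\gamma\le b_S/c(d)$.

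For each $S$ let $d_S$ be the least $d\in(0,D]$ with $\gamma c(d)\le b_S$. In the first case, extend the leftmost base interval of $S$ to the left by $D-d_S$. In the second, extend the rightmost one to the right by that amount. Assign $d_S$ to the extended state and $D$ to the others. The resulting intervals cover every required $z$, and summing over components gives (8). ∎

### Theorem 3

Let $0<\epsilon<1$. For all $m$ and $N$,
$$R(m,N)\ge(1-\epsilon)^2\,\Psi\bigl(m,\epsilon^2N/(el)^2\bigr),\tag{10}$$
$$R_g(m,N)\ge N/(1+l^k).\tag{11}$$
For $m\ge C_\epsilon$ and all $N$,
$$R_g(m,N)\ge(1-\epsilon)^2\,\Psi(m,N)-C_\epsilon.\tag{12}$$

### Remark

Inequality (11) is the bound of [1] in discounted form. Inequalities (10) and (12) add the cost of exploration, which can be larger by an unbounded factor.

*Proof of (10):* Fix an automaton and let $X=\ln(\epsilon N/R)$. We claim that some $d\in[0,D]$ satisfies
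$$2X\le k(2L-d)+4L+4,\qquad (1-\epsilon)k\hat c(d)\le2R.\tag{13}$$
If $X\le0$, take $d=D$. Otherwise (5) and (6) give
$$\sum_{n<N}\int_{-X}^X(1-G_n)^+\le\int_{-X}^XM_N\le4\epsilon N.$$
Hence for some $n<N$, the part of $[-X,X]$ on which $G_n<1-\epsilon$ has measure at most 4. Theorem 2 at horizon $n$, with $\gamma=1-\epsilon$, now gives $2X-4-2L\le\sum(2L-d_i)$. Complete the list of $d_i$ to length $m$ with copies of $D$, delete one entry, and let $d$ be the mean of the rest. Then (8) and Jensen's inequality give (13).

The first inequality in (13) says that $We^{kd/2}\le(el)^2R/\epsilon$. The value of $\Psi$ in (10) is therefore at most $\epsilon R+R/(1-\epsilon)\le R/(1-\epsilon)^2$.

*Proof of (11):* By (7), $G>0$ on $(x_{\min},x_{\max})$. Every point of this interval is therefore within $L$ of a position, and $x_{\max}-x_{\min}\le2kL$. Also $N-R_0\le e^{x_{\max}}R_1$ and $N-R_1\le e^{-x_{\min}}R_0$. Multiplying, as in [1], gives
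$$N^2-2NR\le(l^{2k}-1)R_0R_1\le(l^{2k}-1)R^2.$$
Thus $N-R\le l^kR$.

*Proof of (12):* Let $X=\ln(\epsilon N/(2R))$. If $X\le0$, then $\Psi\le N(\alpha\beta)^{-k/2}\le R$ for large $m$. So let $X>0$. By (5) and (7), $G\ge1-\epsilon$ on $[-X,X]$, and $x_{\min}<-X$, $x_{\max}>X$.

Apply Theorem 2 with $\gamma=1-\epsilon$. Call a state *ordinary* if $2L\le|x_i|\le X-L$. Let there be $k-j$ ordinary states, so that $j\ge1$, and let their $d_i$ sum to $2s$.

Every point of $(x_{\min},x_{\max})$ is within $L$ of some state. If that state is ordinary, the point lies in some $I_i$. The interval is therefore covered by the $I_i$ of the ordinary states and the full intervals $[x_i-L,x_i+L]$ of the others. Each extreme state covers a length of at most $L$, so
$$x_{\max}-x_{\min}\le2kL-2s.\tag{14}$$
The points with $3L\le|z|\le X-2L$ are covered by ordinary states alone, so
$$X-5L\le(k-j)L-s.\tag{15}$$

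The failures under $H_1$ at positive positions are not counted in $J$. Their expected number is
$$\sum_{x_i>0}v_i\theta_i\ge e^{-x_{\max}}\sum_{x_i>0}u_i\theta_i\ge e^{-x_{\max}}(N-R_0-R_1).$$
Add the symmetric inequality, and use $2R<\epsilon N$, the arithmetic-geometric mean inequality, and (14). The result is
$$R\ge J/2+(1-\epsilon)We^s.\tag{16}$$

Adjoin $j$ copies of any $d'\in[0,D]$ to the $d_i$ of the ordinary states. Jensen's inequality gives
$$\Psi\le We^{s+jd'/2}+\frac{J}{2(1-\epsilon)}+\frac{j\,c(d')}2.\tag{17}$$
For $d'=D$, (15) bounds the first term by $(2l^5R/\epsilon)(\alpha\beta)^{-j/2}$. This is at most $\epsilon R$ once $j\ge j_0(\epsilon)$, and then $\Psi\le R/(1-\epsilon)^2$. If $j<j_0$, take $d'=\min\{D,\epsilon/j_0\}$. Then (16) and (17) give $\Psi\le e^\epsilon R/(1-\epsilon)+C_\epsilon$. Both cases imply (12). ∎

## IV. An Asymptotically Optimal Class of Automata

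We now construct chains that pay exactly the prices (1). The method is to prescribe bounds on the expected numbers of visits and to read the transition rule from them.

### Theorem 4

For $0<\epsilon\le\frac12\ln\alpha\beta$ and all $m,N$,
$$\max\{R(m,N),R_g(m,N)\}\le(e^{2\epsilon}+C/m)\,\Psi(m,N)+C/\epsilon.\tag{18}$$

*Proof:* A *test* consists of an experiment, a set of outcomes, and a destination state. The automaton performs the experiment and moves to the destination if the outcome is in the set. Otherwise it stays where it is.

Each state $i$ will have a design position $x_i$. Each of its tests will have an $H_0$-weight $w$ and an $H_1$-weight $e^{-x_i}w$. The state selects its tests with probabilities proportional to these weights. Let $\bar u_i,\bar v_i$ be its total weights. The *flow* of a test under a hypothesis is its weight times its probability of causing a move.

*Links.* The automaton starts in a state $o$, chosen below. For $i\ge o$, the link $(i,i+1)$ consists of an upward test at $i$ and a downward test at $i+1$. Their weights are chosen to make the $H_0$-flows $K+1$ and $K$, where $K>0$ depends on the link. Suppose the two events have likelihood ratios $a$ and $1/b$ for $H_0$ against $H_1$. Then the two $H_1$-flows are equal precisely when
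$$x_{i+1}-x_i=\ln\frac{abK}{K+1}.\tag{19}$$
We take (19) as the length of the link. Three kinds of links are used.

1) A *free* link moves up on $(A,Y_\alpha)$ and down on $(A,Y_\beta)$. Here $K$ is arbitrary and the length is $2L-D-\ln(1+1/K)$. We say that it has deficit $D$.

2) If $\alpha>\beta$, a link of deficit $d\in(0,D)$ moves up on $(A,Y_\alpha)$ and down on $(B,Z)$, where $Z=\{e^df_0>\alpha f_1\}$. Take $K=c(d)\mathcal P_1(Z)$. By (1), $K+1=c(d)e^d\mathcal P_0(Z)/\alpha$.

3) If $\beta>\alpha$, a link of deficit $d\in(0,D)$ moves up on $(B,Z)$, where $Z=\{f_1>\beta e^{-d}f_0\}$, and down on $(A,Y_\beta)$. Take $K+1=c(d)\mathcal P_1(Z)$. By (1), $K=c(d)\beta e^{-d}\mathcal P_0(Z)$.

In cases 2 and 3, (19) equals $2L-d$, the $B$-test has $H_0$-weight $c(d)$, and $K\le c(d)$. In all cases the $A$-tests have $H_0$-weight at most $C(K+1)$.

The links below $o$ are the symmetric images of these. Finally, state $m$ has an idle test, which performs $A$ and never moves, of $H_0$-weight $N$. State 1 has the symmetric idle test.

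*Visits.* Under $H_0$ the net flow is 1 across each link above $o$ and 0 across each link below it. Thus $\bar u=\sigma+\bar uP^0$ in coordinates $1,\dots,m-1$. For either horizon the true visit counts satisfy $u\le\sigma+uP^0$ and $u_m\le N\le\bar u_m$.

Let $Q$ be the restriction of $P^0$ to the first $m-1$ states. On those states $u-\bar u\le(u-\bar u)Q$. Since $m$ is accessible from every state, $Q^n\to0$, and iteration gives $u\le\bar u$. Symmetrically, $v\le\bar v$. Consequently $2R$ is at most the total $H_0$-weight of the $B$-tests plus the total $H_1$-weight of the $A$-tests.

*Parameters.* Let $d$ attain the minimum in (3). Since $c$ is lower semicontinuous on $[0,D]$, we can write
$$d=\lambda d'+(1-\lambda)d'',\qquad \hat c(d)=\lambda c(d')+(1-\lambda)c(d''),$$
where $0\le\lambda\le1$ and either $d'=d=d''$ or $d'<d<d''$. In the latter case the line through the two graph points supports $\hat c$, is nonincreasing, and is nonnegative at $d$. Its value at zero is thus at most $2\hat c(d/2)$. In both cases (4) gives
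$$c(d'')\le c(d')\le C(1+\hat c(d)).\tag{20}$$
When $D=0$ all links are free and (20) is trivial.

Give $\lceil\lambda k\rceil$ links the deficit $d'$ and the others $d''$. The mean deficit is at most $d$, and the prices sum to at most $k\hat c(d)+c(d')$.

Lay out the chain with provisional link lengths equal to $2L$ minus the deficit, and let $o$ be a state nearest its midpoint. If the $j$th link from $o$ on either side is free, give it $K=j^2/\epsilon$. The true lengths (19) shorten the chain by less than $4\epsilon$ in all. Place the chain so that $x_1=-x_m$. Then
$$x_m\ge kL-kd/2-2\epsilon,\qquad |x_o|\le C,$$
and every link has length at least $\frac12\ln\alpha\beta$.

The idle tests contribute $2Ne^{-x_m}$ to the bound on $2R$. The $j$th link on either side contributes its price plus at most $C(K+1)(\alpha\beta)^{-j/2}$. Summing and using (20),
$$R\le e^{2\epsilon}We^{kd/2}+k\hat c(d)/2+C\hat c(d)+C/\epsilon.$$
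This proves (18). ∎

## V. The Least Number of Failures

### Theorem 5

a) For every $\epsilon>0$ and all $m\ge2$, $N\ge1$,
$$(1-\epsilon)\Phi(m,N)-C_\epsilon\le R_g(m,N)\le(1+\epsilon)\Phi(m,N)+C_\epsilon.$$

b) For all $m\ge2$, $N\ge1$,
$$C^{-1}(1+\Phi(m,N))\le R(m,N)\le C(1+\Phi(m,N)).$$

c) If $\alpha\ne\beta$, then $R(m,N)/\Phi(m,N)\to1$ along every sequence with $\Phi\to\infty$ and $W/m^2\to0$.

*Proof:* For large $m$, a) follows from (3), (12), and (18). For each of the finitely many remaining $m$, we have $\Phi/N\to1-r^*$ as $N\to\infty$. By [1], there are $m$-state automata whose long-run failure proportions are arbitrarily close to $1-r^*$. The geometric averages of a fixed automaton converge to its long-run average. Together with (11), this gives $R_g/N\to1-r^*$ and completes a).

Part b) follows from (10), (18), $R\ge1/2$, and the inequality $\Psi(m,N/\Lambda)\ge\Psi(m,N)/\Lambda$ for $\Lambda\ge1$.

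In c), necessarily $m\to\infty$, so (18) gives the upper bound. By (10), the lower bound follows if, for every fixed $\Lambda>1$,
$$\Psi(m,N)\le(1+o(1))\Psi(m,N/\Lambda)+O(1).\tag{21}$$
Taking $d=2s/k$ with $s$ a large constant shows that $\Psi(m,N)\le We^s+Ck^2/s$. Hence $\Psi(m,N)=o(k^2)$. By (4), a minimizer $d$ for $\Psi(m,N/\Lambda)$ must then satisfy $kd\to\infty$.

Use $d-(2\ln\Lambda)/k$ at horizon $N$. The first term in (3) is unchanged. By convexity and (4), the slopes of $\hat c$ on $[d/2,d]$ have magnitude at most $C/d^2$, so the second term rises by at most $C(\ln\Lambda)/d^2$. This is $O(1)$ if $d\ge D/2$. If $d<D/2$, it is $o(k\hat c(d))$, because then $k\hat c(d)\ge k/(Cd)$. This proves (21). ∎

### Corollary

The following hold for both $R$ and $R_g$.

1) The number of failures stays bounded if and only if $N=O((\alpha\beta)^{m/2})$.

2) If $\alpha\ne\beta$, $m\to\infty$, and $N^{1/m}\to\tau\in(\sqrt{\alpha\beta},l)$, it is asymptotic to $\frac m2\,\hat c(2\ln(l/\tau))$.

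3) If $\alpha\ne\beta$, $m\to\infty$, and $N$ is of order $l^m$, it is asymptotic to $m^2/(8p\ln m)$.

4) If $\alpha\ne\beta$, it is $O(N(1-r^*))$ if and only if $m^2l^m=O(N)$.

*Proof:* By Theorem 5 it suffices to examine $\Psi$.

For 1), $d=D$ gives sufficiency. Conversely, if $\Psi$ is bounded, (4) shows that $k(D-d)$ is bounded at the minimizer, and hence so is $We^{kD/2}=N(\alpha\beta)^{-k/2}$.

For 2), the first term in (3) is exponentially small for fixed $d<2\ln(l/\tau)$ and exponentially large for fixed $d>2\ln(l/\tau)$. The result follows from the monotonicity and continuity of $\hat c$.

For 3), put $s=kd/2$. If $s\ge2\ln m$, the first term is at least of order $m^2$. If $s\le2\ln m$, the second is at least $(1-o(1))m^2/(8p\ln m)$ by (4). Taking $s=(2-\epsilon)\ln m$ and letting $\epsilon\to0$ gives the matching upper bound.

For 4), the first term is $O(W)$ exactly when $kd=O(1)$. Under that constraint the least second term has order $m^2$ for large $m$. For bounded $m$ both conditions hold trivially. ∎

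### Example

Take the coins of biases $0.9$ and $0.8$ considered in [1]. Then $\alpha=9/8$, $\beta=l=2$, $D=\ln(16/9)$, and $c(d)=5/(1-e^{-d})$ for $d<D$. The minorant $\hat c$ follows $c$ up to $d\approx0.268$ and is then the line through $(D,0)$ with slope about $-69.2$.

The number of failures is bounded as long as $N=O(1.5^m)$. If $N^{1/m}$ tends to a limit between $1.5$ and $1.74$, it is asymptotic to about $69.2\ln(N/1.5^m)$. At $N=2^m$ the long-run formula would suggest about two failures, whereas the optimum is asymptotic to $5m^2/(8\ln m)$.

## VI. Long Fixed Horizons

When $m\to\infty$ and $W/m^2\to\infty$, exploration is negligible, and (3) and (4) give $\Phi\sim W\sim N(1-r^*)$. A fixed horizon, however, offers an advantage that a geometric one does not. Define
$$\kappa=\min\{1,\sqrt{l/2}\},\qquad \kappa_-=\begin{cases}\kappa,&l\ge\sqrt3,\\ l/e,&l<\sqrt3.\end{cases}$$

### Theorem 6

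Let $m\to\infty$ and $W/m^2\to\infty$. If $\alpha=\beta$, it is enough that $m\to\infty$ and $W\to\infty$. Then
$$\kappa_--o(1)\le\frac{R(m,N)}{N(1-r^*)}\le\kappa+o(1).\tag{22}$$
In particular, the ratio tends to 1 if and only if $l\ge2$.

### Remark

The improved automaton has an absorbing state, which it enters at a small steady rate under the wrong hypothesis. Absorption gives up a factor $l$ in likelihood ratio. In return, a wrong absorption costs on average only half of the $N$ trials.

*Proof of the upper bound:* Theorem 4 gives $R\le(1+o(1))W$. It remains to achieve $\sqrt{l/2}\,W$.

Fix a small $\epsilon$ and a large $\Lambda$. Build the chain of Section IV on $m-1$ states, with all deficits $\min\{D,\epsilon/m\}$ and with $N/\Lambda$ in place of $N$. Then $x_{m-1}-x_1\ge2(m-2)L-6\epsilon$. Shift all design positions by a constant, to be chosen below. This preserves (19).

Replace the idle test at state $m-1$ by a test with likelihood ratio $l$ and $H_0$-flow 1, using $(A,Y_\alpha)$ or $(B,Y_\beta)$ as appropriate. Let it lead to an absorbing state $m$, which always performs $A$.

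Under $H_0$ the flows still balance, so $u(N)\le\bar u$ on states $1,\dots,m-1$. Under $H_1$ we have $\bar v\ge\sigma+\bar vP^1$ on states $2,\dots,m-1$, and $\bar v_1\ge N/\Lambda$. The comparison argument of Section IV therefore gives
$$v(n)\le(1+n\Lambda/N)\,\bar v$$
on states $1,\dots,m-1$. In particular,
$$\Pr\{T_n=m\mid H_1\}\le(1+n\Lambda/N)\,e^{-x_{m-1}}/l.$$
Summing over $n<N$ and adding the other failures,
$$2R\le\frac N\Lambda e^{x_1}+\frac Nl\Bigl(1+\frac\Lambda2\Bigr)e^{-x_{m-1}}+O(m^2).$$
The last term is $O(1)$ if $\alpha=\beta$. Its constant depends on $\epsilon$, $\Lambda$, and the shift. A shift depending only on $\Lambda$ and $l$ makes the first two terms equal, and then
$$R\le e^{3\epsilon}W\sqrt{l(1/2+1/\Lambda)}+o(W).$$
Let $\epsilon\to0$ and $\Lambda\to\infty$.

*Proof of the lower bound:* Consider an automaton with $R\le W$, since for any other there is nothing to prove. Put $q=l^2$ if $l\ge\sqrt3$ and $q=1$ otherwise, and let
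$$\delta=m^{-2},\qquad h=2\ln(1/\kappa_-)+3/m,\qquad \Gamma=2kL+h-2\ln q.$$
Define
$$F_n^\pm(t)=M_n(0)+\int_0^tM_n(\pm z)\,dz+(q-1)M_n(\pm t),$$
$$F_n=\min\{F_n^+(t)+F_n^-(t'):\ t+t'=\Gamma,\ \ t,t'\ge\Gamma/4\}.$$
Then $F_0=0$ and $F_n$ is nondecreasing. Taking $t=t'$ and using (5),
$$F_N\le2R\,(qe^{\Gamma/2}+q+\Gamma/2)=(2+o(1))\,Rl^k/\kappa_-.$$
It therefore suffices to prove that $F_N\ge(2-o(1))N$.

*Regular times.* Call $n<N$ *regular* if $n\ge N/m$ and no coordinate of $u$ or $v$ grows by a factor greater than $e^\delta$ from $n$ to $n+1$.

Decomposing a path at successive last exits expresses it as a self-avoiding path with a closed walk attached at each vertex. The closed walks of length less than $N$ at a given vertex have total weight at most $N$. Every self-avoiding path is counted in $u(m)$. Hence $u_i(N)\le N^mu_i(m)$, and likewise for $v$.

Since $N\ge l^k$ eventually, we have $N/m\ge m$. The number of irregular times is then at most $N/m+1+2m^4\ln N=o(N)$.

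We shall prove, for large $m$, that
$$n\text{ regular and }F_{n+1}<2(n+1)\quad\Longrightarrow\quad F_{n+1}-F_n\ge2.\tag{23}$$
Applying (23) from the last time at which $F_n\ge2n$ gives the required bound on $F_N$.

Fix $n$ as in (23). Let $(t,t')$ attain $F_{n+1}$, and let $M$, $F^\pm$, and all positions refer to horizon $n+1$.

*The extreme positions.* For $z\ge0$, $M(z)$ is given by a concave function of $\rho=e^z$ that vanishes at $\rho=0$. Hence $M(z)\ge e^{z-t}M(t)$ on $[0,t]$, and the one-sided derivatives satisfy $\partial_+M(t)\le\partial_-M(t)\le M(t)$. Since $\partial_\pm F^+=M+(q-1)\partial_\pm M$, concavity gives
$$M(t+\ln q)\le\partial_+F^+(t)\le\partial_-F^+(t)\le qM(t)\le F^+(t).\tag{24}$$
The symmetric inequalities hold for $F^-$.

If $t>\Gamma/4$, minimality gives $\partial_-F^+(t)\le\partial_+F^-(t')\le F^-(t')$. With (24), this yields $M(t+\ln q)\le F_{n+1}/2<n+1$. If $t=\Gamma/4$, then (5) gives $M(t+\ln q)\le2Wqe^{\Gamma/4}<N/m\le n$. In either case some position exceeds $t+\ln q$. Symmetrically, some position is below $-t'-\ln q$.

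*Long pieces.* The interval $[-t'-\ln q,\ t+\ln q]$ has length $2kL+h$. The remaining positions cut it into at most $k$ pieces. Call a piece $[a,b]$ *long* if $b-a\ge2L+2\delta$. Then
$$\sum_{\text{long pieces}}(b-a-2L)\ge h-2/m>0.\tag{25}$$

Let $\xi$ be the position of $T_n$, and let subscripts on probabilities and expectations indicate the hypothesis. In each minimum defining $M_n$, select the term that is minimal at horizon $n+1$. This gives
$$M_{n+1}(z)-M_n(z)\ge\frac{\Pr_0\{\xi\le z\}+e^z\Pr_1\{\xi>z\}}{\min(1,e^z)},\tag{26}$$
where ties may be assigned to either side. Equality holds if no position meets or crosses $z$ between the two horizons.

For a long piece put $U=\Pr_0\{\xi\le a\}$ and $V=\Pr_1\{\xi\ge b\}$. Call $[a+L+\delta,\ b-L-\delta]$ its *core*. Positions move by at most $\delta$ at a regular time. On the core, therefore, $G_n=0$ and (26) is an equality. Theorem 1 yields
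$$U+e^zV\ge\min(1,e^z)\qquad\text{for $z$ in the core}.\tag{27}$$

Let $\Delta^+=F^+_{n+1}(t)-F^+_n(t)$ and $\Delta^-=F^-_{n+1}(t')-F^-_n(t')$. Both are nonnegative, and $F_{n+1}-F_n\ge\Delta^++\Delta^-$.

*The case $l<\sqrt3$.* Here $q=1$. Inside a long piece, the right side of (26) is the convex function $\max\{U+e^zV,\ e^{-z}U+V\}$. By (27) it is at least 1 at the midpoint, so its integral is at least the length of the piece. By (25), the long pieces have total length at least $2L+h-2/m\ge2$. This proves (23).

*The case $l\ge\sqrt3$.* Now $q-1\ge2$, and inserting (26) into the definition of $F^+$ gives
$$\Delta^+\ge2\Pr\nolimits_0\{\xi\le t\}+E_1\bigl[e^{\min(\xi,\,t+2L)};\ \xi>0\bigr].\tag{28}$$
Every long piece has $a<t$ and $b>-t'$. If some core contains zero, then (27), (28), and symmetry give $\Delta^++\Delta^-\ge2U+2V\ge2$.

Otherwise each core is positive or negative. For a piece with positive core, (27) gives
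$$e^bV\ge e^{b-a-L-\delta}(1-U)\ge l(1-U),\tag{29}$$
and (28) gives $\Delta^+\ge2U+e^bV\ge1$. If cores of both signs occur, it follows that $\Delta^++\Delta^-\ge2$. By symmetry we may thus suppose that all cores are positive.

If there is only one long piece, (25) gives $e^{b-a-L-\delta}\ge l/\kappa^2\ge2$. Hence $\Delta^+\ge2U+2(1-U)=2$.

If there are at least two, take $[a,b]$ and $[a',b']$ with $b\le a'$. Then $U\le U'$ and $b'-b\ge2L$. By (28) and (29),
$$\Delta^+\ge2U'+e^bV+(e^{b'}-e^b)V'\ge2U'+(2l-1/l)(1-U')\ge2.$$
This completes the proof of (23) and of the theorem. ∎

## VII. Conclusions

Under the assumptions of Section I, the finite-horizon problem differs from the long-run problem in several ways.

1) Unless $\alpha=\beta$, gathering information does conflict with gathering successes. The function $c$ gives the rate of exchange between exploratory failures and the efficient use of a memory state.

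2) When $\alpha\ne\beta$ there are two memory thresholds. Bounded loss requires $2\ln N/\ln\alpha\beta-O(1)$ states, and that many suffice. If $m/\ln N$ has a limit strictly between $1/\ln l$ and $2/\ln\alpha\beta$, the loss grows logarithmically in $N$, with an explicit constant. If the limit is below $1/\ln l$, the loss grows as a power of $N$.

3) For large memory and long fixed horizons, $r^*$ ceases to be an upper bound on the proportion of successes when $l<2$. For $l\ge2$, the failure proportion $1-r^*$ remains asymptotically optimal.

4) For a geometric horizon the leading term is determined whenever the loss diverges. For a fixed horizon the order is always determined, but the leading constant remains open in three cases: bounded $m$; $W$ of order $m^2$ with $\alpha\ne\beta$; and the range of Theorem 6 with $l<\sqrt3$. In the last case our two bounds differ by a factor less than 2, and we conjecture that the upper one is correct.

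## References

[1] T. M. Cover and M. E. Hellman, "The two-armed-bandit problem with time-invariant finite memory," *IEEE Trans. Inform. Theory*, vol. IT-16, pp. 185–195, 1970.

[2] H. Robbins, "Some aspects of the sequential design of experiments," *Bull. Amer. Math. Soc.*, vol. 58, 1952.

[3] H. Robbins, "A sequential decision problem with a finite memory," *Proc. Natl. Acad. Sci.*, vol. 42, 1956.

[4] D. Feldman, "Contributions to the 'two-armed bandit' problem," *Ann. Math. Stat.*, vol. 33, 1962.

[5] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Stat.*, vol. 41, pp. 765–782, 1970.

[6] R. A. Flower and M. E. Hellman, "Hypothesis testing with finite memory in finite time," *IEEE Trans. Inform. Theory*, vol. IT-18, 1972.

[7] T. M. Cover, M. A. Freedman, and M. E. Hellman, "Optimal finite memory learning algorithms for the finite sample problem," *Inform. and Control*, vol. 30, 1976.

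[8] A. Wilson, "Bounded memory and biases in information processing," *Econometrica*, vol. 82, pp. 2257–2294, 2014.

[9] T. Berg, O. Ordentlich, and O. Shayevitz, "Statistical inference with limited memory: A survey," arXiv:2312.15225.

[10] I. H. Witten, "Finite-time performance of some two-armed bandit controllers," *IEEE Trans. Systems, Man, and Cybernetics*, vol. SMC-3, 1973.

[11] T. Börgers and A. J. Morales, "Complexity constraints in two-armed bandit problems: An example," working paper, January 2004.

[12] M. Geiger, C. Eloy, and M. Wyart, "How memory architecture affects learning in a simple POMDP: The two-hypothesis testing problem," arXiv:2106.08849, 2021.

[13] M. A. Managoli and V. M. Prabhakaran, "Memory constrained adversarial hypothesis testing," arXiv:2605.12063, 2026.

[14] E. Kutay, A. Eryilmaz, and N. Shroff, "Finite-memory control of POMDPs: Fundamental limits and efficient design," arXiv:2611.03414, 2026.

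[15] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Stat.*, vol. 24, pp. 265–272, 1953.
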